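# CLASS-SPECIFIC COVERAGE WITH DILUTED BANDIT FEEDBACK FROM ONE AFFINE IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under *diluted bandit feedback*, a learner outputs a set of labels and is told only whether the set contains the truth. The DCCP algorithm of Anonymous (2026) calibrates one threshold per class from this bit, and their main theorem bounds the coverage gap of every class. Its proof establishes unbiasedness of an estimator by cases, then controls two sources of noise with two martingales. We give a simpler proof. As a function of one inclusion draw, the estimator is affine. Evaluating this function at three points shows that the cumulative coverage error is exactly the rescaled threshold plus a weighted sum of centered coin flips. One application of Azuma–Hoeffding finishes the argument. The resulting bound needs no extra assumption, holds at all steps up to the horizon, and has a fluctuation term more than four times smaller.

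## 1 INTRODUCTION

An online conformal predictor keeps an account of its past errors in its threshold. When the label is revealed, each miss lowers the threshold by a fixed amount and each hit raises it by another, so the cumulative coverage error can be read off the final threshold. A single set-level bit disrupts this account, because the learner does not know which class to charge.

Diluted-bandit Class-specific Conformal Prediction (DCCP; Anonymous, 2026) includes each label at random and charges every class an importance-weighted estimate. The main theorem of that paper, its Theorem 1, says that the threshold still accounts for the coverage error up to a fluctuation of square-root order. To our knowledge, the proof given there is the only earlier one. It passes through an intermediate quantity, the sum of the true label's inclusion probabilities. One martingale compares this sum with the threshold, and a second compares it with the realized coverage.

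We show that the intermediate quantity can be dropped. This paper makes three contributions. i) **Three-point identity**: on every sample path, an instance's coverage error and its update term add up to a bounded multiple of one centered draw. ii) **Coverage guarantee**: summing the identity proves the theorem at full strength, with a smaller constant and uniformly over the steps. iii) **Rate for bounded scores**: a short induction gives the $O(T^{-1/2})$ rate under fewer assumptions than the original excursion argument.

Section 2 discusses earlier arguments, Section 3 recalls DCCP and defines the affine function, Section 4 states the results, and Section 5 concludes. The proof of the main theorem occupies Sections B.1 and B.2. Its only outside ingredient is the Azuma–Hoeffding inequality, which we also prove.

## 2 Preliminary

### 2.1 Coverage with Full Feedback

Gibbs & Candès (2021) prove long-run coverage for Adaptive Conformal Inference (ACI) in two steps. They telescope the update, and they bound the iterate by observing that it cannot move outward once it has left a fixed interval. We borrow the first step for Theorem 1 and the second for Corollary 1.

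### 2.2 Coverage with Limited Feedback

When the update is only an unbiased estimate, telescoping leaves a martingale remainder. Wang & Qiao (2024) obtain a class-specific bound of this form under single-arm feedback, and Qiao et al. (2026) obtain a counterfactual bound under adaptive logging. The latter remove the iterate from their bound through a maximal envelope, which is a close precedent for Corollary 1. The general plan of telescoping and then concentrating therefore belongs to earlier work.

In those two settings, the draw that selects the feedback does not alter the current prediction set. In DCCP, the same draws determine both the set and the estimator. Anonymous (2026) bound these two effects separately, whereas we show that their sum factors. Table 1 compares the proofs.

Table 1: Two proofs of the coverage theorem

| | Anonymous (2026) | This paper |
|---|---|---|
| Treatment of the estimator | Conditional means, by cases on the label | One pathwise identity |
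| Intermediate coverage quantity | Summed inclusion probabilities | None |
| Martingales per class | Two | One |
| Steps covered | $t=T$ | All $t\le T$ |

The DCCP estimator has the form of a score-function estimator with a baseline (Williams, 1992). The mean of such an estimator is a discrete derivative, a fact closely tied to the Margulis–Russo formula (see Pervez, 2018). Our relation $\ell(\rho)=\mathbb 1\{Y=k\}$ is this known fact, and it corresponds to the unbiasedness proved by Anonymous (2026). The step we add is to evaluate the same function $\ell$ at the target coverage level.

## 3 METHOD

### 3.1 The DCCP Update

Fix a finite label set $\mathcal Y$, a target $q:=1-\alpha\in(0,1)$, a step size $\eta_2>0$, a softness $h>0$ and a floor $c\in(0,1/2]$. The restriction $c\le 1/2$ only says that the clipping interval $[c,1-c]$ is nonempty.

Step $t=1,\dots,T$ brings instances $(\boldsymbol X_{t,i},Y_{t,i})$, $i=1,\dots,B$, whose labels stay hidden. We order the pairs $(t,i)$ lexicographically. From its current scores $s^k_{t-1}$ and thresholds $\tau^k_{t-1}$, DCCP computes
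$$
\rho^k_{t,i}:=\operatorname{clip}\left(\frac{1}{1+\exp\big((\tau^k_{t-1}-s^k_{t-1}(\boldsymbol X_{t,i}))/h\big)},\ c,\ 1-c\right). \tag{1}
$$
It draws $Z^k_{t,i}\sim\mathrm{Bernoulli}(\rho^k_{t,i})$ for $k\in\mathcal Y$ and outputs $\widehat{\mathcal C}_{t,i}:=\{k:Z^k_{t,i}=1\}$. The draws use fresh randomness: they are independent with these laws given everything that precedes them, including $(\boldsymbol X_{t,i},Y_{t,i})$ and the earlier hidden labels.

After receiving the bit, DCCP forms the estimator
$$
\Delta^k_{t,i}:=\frac{Z^k_{t,i}-\rho^k_{t,i}}{\rho^k_{t,i}(1-\rho^k_{t,i})}\Big(\mathbb 1\{Y_{t,i}\in\widehat{\mathcal C}_{t,i}\}-\widehat R_{t,i}\Big), \tag{2}
$$
and at the end of the step it sets
$$
\tau^k_t:=\tau^k_{t-1}-\frac{\eta_2}{B}\sum_{i=1}^B\Delta^k_{t,i}\,(q-\rho^k_{t,i}),\qquad \tau^k_0:=0. \tag{3}
$$
The baseline $\widehat R_{t,i}$ is a softmax-weighted average of the inclusion probabilities. We use only that it lies in $[0,1]$ and is fixed before the draws. Nothing is assumed about the data distribution or about how the scores are trained.

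### 3.2 The Interpolated Estimator

Fix an instance and a class $k$, and suppress their indices. Let
$$
R^+:=\mathbb 1\{Y\in\widehat{\mathcal C}\cup\{k\}\},\qquad R^-:=\mathbb 1\{Y\in\widehat{\mathcal C}\setminus\{k\}\}
$$
be the feedback with $k$ forced into the set and out of it. By Eq. (2), $\Delta$ equals $(R^+-\widehat R)/\rho$ when $Z=1$ and $-(R^--\widehat R)/(1-\rho)$ when $Z=0$. The line through these two values is
$$
\ell(z):=z\,\frac{R^+-\widehat R}{\rho}-(1-z)\,\frac{R^--\widehat R}{1-\rho}. \tag{4}
$$
Its coefficients involve the hidden label and the draws of the other classes, but not $Z$. It is used only in the analysis.

## 4 Theoretical Analysis

### 4.1 Estimator Properties

The line $\ell$ returns the estimator at $Z$ and the hidden indicator $\mathbb 1\{Y=k\}$ at $\rho$. Its value at the third point $q$ ties the two together.

**Proposition 1** (Three-point identity)**.** *For every instance, class and realization of the draws, $|\ell(q)|\le 1/c$ and*
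$$
\mathbb 1\{Y=k\}\,(Z-q)+\Delta\,(q-\rho)=\ell(q)\,(Z-\rho). \tag{5}
$$

The first term on the left is the instance's class-$k$ coverage error, since a true label $k$ is covered exactly when $Z=1$. The second is its term in the update (3). The proof is in Section B.1.

### 4.2 Coverage Guarantee

Define the cumulative class-$k$ coverage error and the class-$k$ index set by
$$
E^k_t:=\sum_{r=1}^t\sum_{i=1}^B\mathbb 1\{Y_{r,i}=k\}\big(\mathbb 1\{Y_{r,i}\in\widehat{\mathcal C}_{r,i}\}-q\big),\qquad \mathcal T^k:=\{(t,i):t\le T,\ Y_{t,i}=k\}.
$$

**Theorem 1** (Class-specific coverage)**.** *Let $\eta_2>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $k\in\mathcal Y$ and all $t\le T$,*
$$
\Big|E^k_t-\frac{B\tau^k_t}{\eta_2}\Big|\le\frac1{2c}\sqrt{2TB\log(2|\mathcal Y|/\delta)}. \tag{6}
$$
*On this event, every class with $\mathcal T^k\neq\emptyset$ satisfies*
$$
\left|\frac1{|\mathcal T^k|}\sum_{(t,i)\in\mathcal T^k}\mathbb 1\{Y_{t,i}\in\widehat{\mathcal C}_{t,i}\}-(1-\alpha)\right|\le\frac{B\,|\tau^k_T|}{\eta_2\,|\mathcal T^k|}+\frac1{2c}\,\frac{\sqrt{2TB\log(2|\mathcal Y|/\delta)}}{|\mathcal T^k|}. \tag{7}
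$$

Theorem 1 of Anonymous (2026) is Eq. (7) for $c\le\alpha$, with $1+2/c$ in place of $1/(2c)$ and $4|\mathcal Y|$ in place of $2|\mathcal Y|$. Both replacements enlarge the right-hand side, so their theorem follows in full. The proof is in Section B.2.

**Comparison.** The left side of Eq. (5) equals the sum of the two martingale increments in the original proof. The right side displays this sum as a centered coin times a weight that does not depend on the coin. Its zero mean and its range, of length at most $1/c$, can then be read off together. This accounts for both the shorter proof and the smaller constant.

Like the original bound, Eq. (7) contains the final threshold. Corollary 1 in Section A removes it when the scores are bounded.

## 5 Conclusion

The coverage theorem for DCCP follows from three values of one affine function and a single concentration bound. The proof never uses the sigmoid in Eq. (1), so it applies to any inclusion probabilities in $[c,1-c]$ and any baseline in $[0,1]$ chosen before the draws. The set-size bound of Anonymous (2026) is a separate result with its own assumptions, and we have not revisited it.

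## A Additional Theorems

We use the classical inequality of Hoeffding (1963) and Azuma (1967) in the following form. Section B.3 recalls its standard proof.

**Lemma 1** (Azuma–Hoeffding for coin flips)**.** *Let $\mathcal G_1\subseteq\dots\subseteq\mathcal G_{n+1}$ be sigma-algebras and $b>0$. For $m\le n$, let $Z_m\in\{0,1\}$ be $\mathcal G_{m+1}$-measurable, let $\rho_m:=\mathbb P(Z_m=1\mid\mathcal G_m)$, and let $A_m$ be $\mathcal G_m$-measurable with $|A_m|\le b$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\max_{m\le n}\Big|\sum_{j=1}^mA_j(Z_j-\rho_j)\Big|\le\frac b2\sqrt{2n\log(2/\delta)}.
$$

The next result is a consequence of Theorem 1 and plays no part in its proof. It is proved in Section B.4.

**Corollary 1** (Rate for bounded scores)**.** *Suppose $|s^k_{t-1}(\cdot)|\le\bar s$ for all $k,t$, and $0<c\le\alpha\le1/2$. For $\delta\in(0,1)$, put $\gamma:=h\log\frac{1-c}{c}$ and $x:=\frac12\sqrt{2TB\log(4|\mathcal Y|/\delta)}$. With probability at least $1-\delta$, for all $k\in\mathcal Y$ and $t\le T$,*
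$$
|E^k_t|\le\frac{B(\bar s+\gamma)}{\eta_2}+B(q-c)+\Big(2+\frac1c\Big)x.
$$

For $\eta_2=\Theta(\sqrt{B/T})$ and $|\mathcal T^k|=\Theta(TB)$, the coverage gap $|E^k_T|/|\mathcal T^k|$ is therefore $O\big(\sqrt{\log(4|\mathcal Y|/\delta)/(TB)}+1/T\big)$.

This implies Corollary 2 of Anonymous (2026). Their bound on $|E^k_T|$ has the same first term, a second term of at least $B(q-c)/c$, and third term $(2+4/c)x$. It also requires $c<\alpha$ and a positive lower bound on each class's conditional probability at every step. They use those assumptions to confine the threshold itself, which the argument here does not need to do.

## B PROOFS

### B.1 THREE-POINT IDENTITY

*Proof of Proposition 1.* By construction $\ell(Z)=\Delta$, and Eq. (4) gives $\ell(\rho)=R^+-R^-=\mathbb 1\{Y=k\}$. Every affine function $f$ satisfies
$$
f(\rho)\,(Z-q)+f(Z)\,(q-\rho)=f(q)\,(Z-\rho),
$$
because both sides are linear in $f$ and agree for $f(z)=1$ and for $f(z)=z$. Taking $f=\ell$ gives Eq. (5).

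Each of $\ell(0)$ and $\ell(1)$ is a number in $[-1,1]$ divided by a number at least $c$. Since $\ell(q)$ lies between them, $|\ell(q)|\le1/c$. □

### B.2 CLASS-SPECIFIC COVERAGE

*Proof of Theorem 1.* Fix $k$, and write $\ell^k_{r,i}$ for the line (4) of instance $(r,i)$. Sum Eq. (5) over the first $t$ steps. The first terms add up to $E^k_t$, and the second telescope by Eq. (3), so
$$
E^k_t-\frac{B\tau^k_t}{\eta_2}=\sum_{r=1}^t\sum_{i=1}^B\ell^k_{r,i}(q)\,\big(Z^k_{r,i}-\rho^k_{r,i}\big).
$$
Reveal the class-$k$ draw of each instance last. That is, let $\mathcal G_{r,i}$ be generated by everything preceding the draws of instance $(r,i)$, including its label, together with $Z^j_{r,i}$ for $j\neq k$. Given $\mathcal G_{r,i}$, the weight $\ell^k_{r,i}(q)$ is known and $Z^k_{r,i}$ is still $\mathrm{Bernoulli}(\rho^k_{r,i})$.

Apply Lemma 1 with $n=TB$, $b=1/c$ and failure probability $\delta/|\mathcal Y|$. A union bound over $k$ gives Eq. (6). Taking $t=T$, using the triangle inequality and dividing by $|\mathcal T^k|$ gives Eq. (7). □

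### B.3 CONCENTRATION

*Proof of Lemma 1.* For $\rho\in[0,1]$, the log moment generating function of a centered $\mathrm{Bernoulli}(\rho)$ variable is $\psi(u)=\log(1-\rho+\rho e^u)-\rho u$. It satisfies $\psi(0)=\psi'(0)=0$ and $\psi''(u)=p(1-p)\le1/4$, where $p=\rho e^u/(1-\rho+\rho e^u)$. Hence $\psi(u)\le u^2/8$.

Let $S_m$ be the $m$-th partial sum and let $\lambda,y>0$. By the bound on $\psi$, the process $\exp(\lambda S_m-m\lambda^2b^2/8)$ is a nonnegative supermartingale starting at 1. Stopping it when $S_m$ first reaches $y$, or at time $n$, gives
$$
\mathbb P\Big(\max_{m\le n}S_m\ge y\Big)\le\exp\big(-\lambda y+n\lambda^2b^2/8\big).
$$
For $y=\frac b2\sqrt{2n\log(2/\delta)}$ and $\lambda=4y/(nb^2)$, the right side is $\delta/2$. The same argument applies to $-S_m$. □

### B.4 RATE FOR BOUNDED SCORES

*Proof of Corollary 1.* Put $P^k_t:=\sum_{r\le t}\sum_i\mathbb 1\{Y_{r,i}=k\}(\rho^k_{r,i}-q)$. Then $E^k_t-P^k_t$ is a sum as in Lemma 1, with weights $\mathbb 1\{Y_{r,i}=k\}$. Apply that lemma to each class at level $\delta/(2|\mathcal Y|)$, and Theorem 1 at level $\delta/2$. With probability at least $1-\delta$, for all $k$ and $t\le T$,
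$$
|E^k_t-P^k_t|\le x\qquad\text{and}\qquad\Big|P^k_t-\frac{B\tau^k_t}{\eta_2}\Big|\le\Big(1+\frac1c\Big)x. \tag{8}
$$

Work on this event and set $L:=B(\bar s+\gamma)/\eta_2+(1+1/c)x$. If $P^k_{t-1}>L$, then Eq. (8) gives $\tau^k_{t-1}>\bar s+\gamma$. By Eq. (1), $\rho^k_{t,i}=c\le q$ for every $i$, so $P^k_t\le P^k_{t-1}$. Likewise, if $P^k_{t-1}<-L$, then $\rho^k_{t,i}=1-c\ge q$ for every $i$, so $P^k_t\ge P^k_{t-1}$.

Thus $P^k_t$ starts at 0 and never steps outward from outside $[-L,L]$. Each step has size at most $B(q-c)$, because $q\ge1/2$. By induction, $|P^k_t|\le L+B(q-c)$ for all $t\le T$. The first inequality in Eq. (8) completes the proof. □
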